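\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Distributed Min-Max Learning at the Optimal Byzantine Cost\\ in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex-concave problems solved by $M$ agents, a fraction $\alpha$ of whom are Byzantine. The guarantee of Adibi, Mitra, Pappas and Hassani has an error floor $\tilde O(\sigma D(\sqrt\alpha+1/\sqrt M))$, where $\sigma^2$ is the total noise variance and $D$ is the diameter. We remove the floor and determine the cost of the Byzantine agents up to a constant factor. For every compact convex domain, every norm, and $\alpha$ bounded away from $1/2$, the primal-dual gap after $T$ iterations is of the order of the usual adversary-free bound plus $\nu\sqrt{\alpha/T}$. Here $\nu$ is the largest standard deviation of the noise along a chord of the domain. This term has no dimension factor, geometric constant or logarithm, and we prove a matching lower bound on every domain. Only second moments are assumed. For bounded noise we obtain a nearly optimal term that is almost linear in $\alpha$. The results concern statistical rates: the agents do no more work than before, but the server's update is not computationally efficient.
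\end{abstract}

\section{Introduction}
This paper concerns the stochastic saddle-point problem
\begin{equation}\label{eq:obj}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),
\end{equation}
where $\mathcal X,\mathcal Y$ are compact convex sets in spaces of dimension at most $d$, and $f$ is smooth and convex-concave. Each of $M$ agents can sample unbiased gradients of $f$ and report to a server. Up to $\alpha M$ agents are Byzantine and may report anything. An output $(\bar x_T,\bar y_T)$ is judged by its primal-dual gap
\[
\phi_T=\max_{y\in\mathcal Y}f(\bar x_T,y)-\min_{x\in\mathcal X}f(x,\bar y_T).
\]

Adibi, Mitra, Pappas and Hassani \cite{adibi} introduced this problem. Their algorithm \texttt{RDEG} uses two samples per agent in each iteration. Their main theorem states that, if $\alpha<1/16$ and $M\ge48\log(16dT^2)$, then with probability at least $1-1/T$,
\begin{equation}\label{eq:old}
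\phi_T\le O\Big(\frac{LD^2}{T}\Big)+\tilde O\Big(\frac{\sigma D}{\sqrt M}+\sigma D\sqrt\alpha\Big).
\end{equation}
Here $L$ is the smoothness constant, $D$ bounds the Euclidean diameters, and $\sigma^2$ sums the variance bounds of the coordinates. The statistical terms do not decrease with $T$. Moreover, $\sigma$ typically grows like $\sqrt d$, and adding agents does not reduce the last term.

\textbf{Objective.} We want to know exactly how much the Byzantine agents must add to the gap, for a given domain and a given bound on the noise covariance.

\textbf{Challenges.} A robust aggregator applied separately in each iteration can be biased in every iteration. The bias that matters is measured along directions that depend on the whole trajectory, and the adversary influences that trajectory. Filters based on the total variance, or on the top eigenvalue of the covariance, also pay for noise in directions along which the domain is thin.

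\textbf{Contributions.}

$\bullet$ \textit{Algorithm.} In Section~\ref{sec:alg}, the server keeps one learner for each guess of the honest set and weights the learners by a tournament. Two learners are compared using only the agents that both of them trust. Hence no Byzantine message is averaged in a comparison that involves a correct guess.

$\bullet$ \textit{Upper bounds.} Under the hypotheses of \cite{adibi}, with the same number of samples and the same confidence, we improve \eqref{eq:old} to
\begin{equation}\label{eq:new}
\phi_T\le O\Big(\frac{LD^2}{T}+\sigma D\sqrt{\frac{\log(3T)}{MT}}+\nu\sqrt{\frac{\alpha}{T}}\Big).
\end{equation}
The directional noise level $\nu$ is always $O(\sigma D)$, and it is of order $\sigma D/\sqrt d$ in standard examples. Theorem~\ref{thm:main} covers every norm and every $\alpha<1/2$. Theorem~\ref{thm:bdd} treats bounded noise.

$\bullet$ \textit{Lower bounds.} The last term of \eqref{eq:new} is necessary on every domain (Theorem~\ref{thm:lb}).

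\textbf{Related Work.}

$\bullet$ \textit{Min-Max Optimization.} The adversary-free benchmark is stochastic mirror-prox \cite{nem04,jnt}. We use operator extrapolation \cite{mt,kll} and the auxiliary-sequence argument of \cite{njls}. The closest follow-up to \cite{adibi} is by Tupitsa et al.\ \cite{tupitsa}, whose main results concern unconstrained quasi-strongly monotone problems. They reach arbitrary accuracy through large batches, or by having agents recompute one another's gradients. Their bounds depend on the total variance.

$\bullet$ \textit{Robust Distributed Optimization and Learning.} For minimization with noise of Euclidean norm at most $\mathcal V$, Alistarh, Allen-Zhu and Li \cite{aal} use the agents' histories to obtain a Byzantine term $\tilde O(\alpha\mathcal VD/\sqrt T)$. The need for history is studied in \cite{khj}; see \cite{yin,ruan,gaucher} for other guarantees for minimization. Zhu et al.\ \cite{zhu} replace the total variance by the top eigenvalue of the covariance, for Euclidean minimization with smooth sample losses and repeated passes over the data. Gao et al.\ \cite{gao} obtain such a dependence for a contaminated central data set. Our parameter $\nu$ is, up to a constant, never larger than the corresponding parameter in these bounds. It can be smaller by a factor $\sqrt d$ even for minimization (Section~\ref{sec:ex}). Averaging agents in groups goes back at least to \cite{csx}.

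$\bullet$ \textit{Robust Statistics.} For the estimation of a single mean, the role of directional variance in general norms is known \cite{lmnorm,scv}. We borrow direction-by-direction truncation from \cite{lmtrim}, pairwise tournaments from \cite{lmtour}, and the comparison of two large sets through their intersection from \cite{scv}. Online robust estimation of a fixed Euclidean mean is studied in \cite{kane}. Our contribution is to attain the directional cost along an adaptive optimization trajectory, with no loss in $T$ or $d$.

\section{Problem Formulation}
Write $z=[x;y]$, $\Z=\mathcal X\times\mathcal Y$ and $F(z)=[\nabla_xf;-\nabla_yf]$. Let $\K=\Z-\Z$ be the set of chords of the domain. An oracle call at $z$ draws a fresh sample $\xi$ from a common distribution and returns
\[
G(z;\xi)=F(z)+N(z;\xi),\qquad \E N(z;\xi)=0.
\]
As in \cite{adibi}, the Byzantine agents form a fixed unknown set $\mathcal B$ with $|\mathcal B|\le\alpha M$, and the others are called normal. Byzantine agents know the problem and the algorithm, and they may collude. Their messages may depend on all samples drawn so far, including those of the current iteration. The fresh samples of the normal agents are independent of each other and of the past.

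\begin{problem}
Find the smallest gap that can be guaranteed against every such adversary when each normal agent makes $2T$ oracle calls.
\end{problem}

Fix any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Let $\psi$ be continuously differentiable and $1$-strongly convex on $\Z$ in this norm, and put $V(u,z)=\psi(u)-\psi(z)-\ip{\nabla\psi(z)}{u-z}$. Choose $z_1\in\Z$ and $R>0$ with $V(u,z_1)\le R^2/2$ for all $u\in\Z$. Then $\|v\|\le2R$ on $\K$.

\section{Robust Tournament Extrapolation}\label{sec:alg}
Let $q=\lfloor\alpha M\rfloor$. The server forms $k>2q$ disjoint groups of $n=\lfloor M/k\rfloor$ agents and ignores any remaining agents. A group is \emph{clean} if all its members are normal. At least $k-q$ groups are clean. Put $m=k-2q$.

A \emph{candidate} is a pair $c=(H_c,S_c)$ with $S_c\subseteq H_c\subseteq[k]$, where $|H_c|=k-q$ and $S_c$ has a prescribed size. The candidate trusts the groups in $H_c$ and learns from those in $S_c$. Let $\C$ be the set of all candidates, so $|\C|\le3^k$. Any two sets $H_c,H_{c'}$ share at least $m$ elements. Let $A(c,c')$ consist of the $m$ smallest shared elements.

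Let $g_{j,t}$ be the average message of group $j$ in iteration $t$, and let $g_{S,t}$ be the average of $g_{j,t}$ over $j\in S$. For $v\in\K$, let $\mathrm{med}_t(v)$ be the median of $\ip{g_{1,t}}{v},\dots,\ip{g_{k,t}}{v}$, with the midpoint convention for even $k$. For $|A|=m$ define
\[
\Gamma_{A,t}(v)=\frac1m\sum_{j\in A}\mathrm{clip}\big(\ip{g_{j,t}}{v};\ [\mathrm{med}_t(v)-2\tau,\ \mathrm{med}_t(v)+2\tau]\big),
\]
where $\mathrm{clip}$ is projection onto an interval. This function of $v$ is continuous and odd.

\begin{algorithm}[ht]
\caption{Robust Tournament Extrapolation (\texttt{RTE})}
\begin{algorithmic}[1]
\Require Step sizes $\eta,\lambda>0$ and threshold $\tau\in(0,\infty]$.
\State Set $z_0=z_1$ and $u_1^c=z_1$ for all $c\in\C$. Let $p_1$ be uniform on $\C$.
\For{$t=1,\dots,T$}
\State The server broadcasts $z_t$. Each normal agent sends $2G(z_t;\xi)-G(z_{t-1};\xi')$, with $\xi,\xi'$ fresh.
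\State With $h(z)=(\nabla\psi(z)-\nabla\psi(z_t))/\eta$, the server solves for $z$, $(u^c)_c$ and a distribution $p$ on $\C$:
\begin{align}
u^c&=\argmin_{u\in\Z}\ \eta\ip{g_{S_c,t}+h(z)}{u}+V(u,u_t^c),\label{eq:u}\\
\ell(c)&=\sum_{c'}p(c')\,\Gamma_{A(c,c'),t}(u^c-u^{c'})+\ip{h(z)}{u^c}+\frac{\|u^c-u^c_t\|^2}{4\eta},\label{eq:l}\\
p(c)&\propto p_t(c)\,\ee^{-\lambda\ell(c)},\qquad z=\sum_cp(c)\,u^c.\label{eq:p}
\end{align}
\State Set $z_{t+1}=z$, $u^c_{t+1}=u^c$ and $p_{t+1}=p$.
\EndFor
\State \Return $[\bar x_T;\bar y_T]=\frac1T\sum_{t=1}^Tz_{t+1}$.
\end{algorithmic}
\end{algorithm}

The first term in \eqref{eq:l} is the tournament score. The vector $h(z)$ penalizes movement of the common iterate. This allows the weights to change quickly while the step size $\eta$ remains as large as in the adversary-free method.

The system \eqref{eq:u}--\eqref{eq:p} always has a solution. By strong convexity, \eqref{eq:u} defines $u^c$ as a continuous function of $z$. The right sides of \eqref{eq:p}, after normalization, then define a continuous map $(z,p)\mapsto(z',p')$ of a compact convex set into itself. Brouwer's theorem gives a fixed point. We take the lexicographically smallest one, which is a measurable choice.

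\section{Performance Guarantees for \texttt{RTE}}
\begin{assumption}\label{as:L}
For some $L>0$, $\|F(z)-F(z')\|_*\le L\|z-z'\|$ on $\Z$.
\end{assumption}

\begin{assumption}\label{as:N}
There are positive numbers $\nu,s_1,s_2,\dots$ such that for all $z\in\Z$, $v\in\K$ and $r\ge1$,
\[
\E\ip{N(z;\xi)}{v}^2\le\nu^2,\qquad \E\Big\|\frac1r\sum_{i=1}^rN(z;\xi_i)\Big\|_*^2\le s_r^2 .
\]
\end{assumption}

The best $\nu$ does not depend on the norm or on $\psi$. The number $s_r$ also bounds averages of more than $r$ samples, since an average is the mean of its leave-one-out averages. In the Euclidean norm with total variance at most $\sigma^2$, we can take $s_r=\sigma/\sqrt r$. Throughout, $C$ denotes a universal constant, $\delta\in(0,1]$, and
\[
\gamma=1-2\alpha,\qquad J=\lceil\log(3/\delta)\rceil .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:L} and \ref{as:N} hold, with $\alpha\in[0,1/2)$ and $\gamma M\ge16J$. Put $s=s_{\lceil\gamma M/(8J)\rceil}$. Run \texttt{RTE} with $k=\min\{M,4q+16J\}$, $|S_c|=\lfloor m/J\rfloor$, and
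\[
\eta=\min\Big\{\frac1{4L},\frac{R}{s\sqrt T}\Big\},\qquad
\tau=\frac{4k}{m}\sqrt T\Big(\nu\sqrt{\frac5n}+100Rs\Big),\qquad \lambda=\frac m{3\tau}.
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\phi_T\le\frac{6LR^2}{T}+\frac{C}{\gamma^2}\bigg(\frac{Rs}{\sqrt T}+\nu\sqrt{\frac{\alpha+J/M}{T}}\bigg).
\end{equation}
\end{theorem}

\textbf{Discussion.} Stochastic mirror-prox with uncorrupted batches of size $r$ has expected gap $O(LR^2/T+Rs_r/\sqrt T)$ \cite{jnt}. For fixed $\delta$ and $\gamma$, \eqref{eq:main} contains this bound with $r$ proportional to $M$. The geometry enters only through these adversary-free terms. The following corollary uses only the hypotheses of \cite{adibi}.

\begin{corollary}\label{cor:euc}
Use the Euclidean norm, let Assumption~\ref{as:L} hold, and let $\mathcal X,\mathcal Y$ have diameters at most $D$. Suppose coordinate $j$ of the noise has variance at most $\sigma_j^2$, and put $\sigma^2=\sum_j\sigma_j^2$. If $\alpha<1/16$ and $M\ge48\log(16dT^2)$, then \eqref{eq:new} holds with probability at least $1-1/T$, with
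\[
\nu=\max_{v\in\K}\sum_j\sigma_j|v_j|\le\sqrt2\,\sigma D .
\]
\end{corollary}

When the noise is bounded along chords, no truncation is needed and the dependence on $\alpha$ improves.

\begin{theorem}\label{thm:bdd}
Let Assumptions \ref{as:L} and \ref{as:N} hold, with $\alpha\in(0,1/2)$. Suppose that for each $z$, $\max_{v\in\K}|\ip{N(z;\xi)}{v}|\le\nu$ almost surely. Put $s=s_{\lceil\gamma M\rceil}$. Run \texttt{RTE} with $k=M$, $S_c=H_c$, $\tau=\infty$, the same formula for $\eta$, and
$\lambda=\frac{M}{\nu\sqrt T}\big(\log\frac{\ee}{\alpha}+\frac J{\alpha M}\big)^{1/2}$.
Then, for every $M$, with probability at least $1-\delta$,
\[
\phi_T\le\frac{6LR^2}{T}+\frac{CRs}{\sqrt T}+\frac{C\nu}{\gamma\sqrt T}\bigg(\alpha\sqrt{\log\frac{\ee}{\alpha}}+\sqrt{\frac JM}\bigg).
\]
\end{theorem}

The lower bounds hold on every domain and for every number of agents.

\begin{theorem}\label{thm:lb}
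Let $\alpha\in(0,1/2)$, let $b$ be any vector, and put $\omega=\max_{v\in\K}\ip bv$. Consider any protocol in which only the agents call the oracle, each at most $2T$ times. There are a linear $f$, an oracle with noise $N=\vartheta b$ for a scalar random variable $\vartheta$ with $\E\vartheta^2\le1$, and an adversary, such that with probability at least $1/4$,
\[
\phi_T\ge\frac{\omega}{6}\sqrt{\frac\alpha T}.
\]
The same holds with $|\vartheta|\le1$ and the bound $\phi_T\ge\omega\alpha/(32\sqrt T)$.
\end{theorem}

In the model of Corollary~\ref{cor:euc}, take $b_j=\sigma_j\,\mathrm{sign}(v_j)$ for a maximizing chord $v$. Then $\omega=\nu$. If the model is instead $\mathrm{Cov}(N)\preceq\Sigma$, then $\nu^2=\max_{v\in\K}v^\top\Sigma v$. For a maximizer $v$, the vector $b=\Sigma v/\nu$ satisfies $bb^\top\preceq\Sigma$ and $\omega=\nu$. In both models, for $\alpha$ bounded away from $1/2$, the term $\nu\sqrt{\alpha/T}$ is therefore optimal up to a constant. The Byzantine term of Theorem~\ref{thm:bdd} is optimal up to a factor $\sqrt{\log(\ee/\alpha)}$.

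Restarting also removes the error floor in the strongly convex-strongly concave case.

\begin{corollary}\label{cor:sc}
Use the Euclidean norm, with diameters at most $D$. Let $f$ satisfy Assumption~\ref{as:L} and be $\mu$-strongly convex-$\mu$-strongly concave, with saddle point $z^*$. Suppose the noise covariance has trace at most $\sigma^2$ and top eigenvalue at most $\Lambda\le\sigma^2$. For $\epsilon\in(0,D)$, put $I=\lceil\log_2(D/\epsilon)\rceil$ and $J'=\lceil\log(3I/\delta)\rceil$, and assume $\gamma M\ge16J'$. With probability at least $1-\delta$, restarted \texttt{RTE} finds a point within distance $\epsilon$ of $z^*$ in
\[
O\Big(\frac{L}{\mu}I+\frac{\sigma^2J'/M+\Lambda\alpha}{\mu^2\epsilon^2}\Big)
\]
iterations. The implied constant depends only on $\gamma$.
\end{corollary}

\begin{remark}[Comments on computation]
Each agent draws two samples and sends one vector per iteration. The server stores up to $3^k$ candidates and solves a fixed-point problem; in Theorem~\ref{thm:main}, $k=O(\alpha M+J)$. Unlike \texttt{RDEG}, therefore, \texttt{RTE} is not a polynomial-time method. It also uses the noise bounds as inputs.
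\end{remark}

\begin{remark}[Comments on $\alpha$ and $M$]
Any honest majority is allowed, and the condition on $M$ involves neither $d$ nor $T$. We do not claim that the dependence of \eqref{eq:main} on $\gamma$ or $\delta$ is optimal.
\end{remark}

\section{Proofs of the Main Results}
We first prove a deterministic bound on the gap, and then two probabilistic lemmas that control its remainder. Put
\[
a_t=2F(z_t)-F(z_{t-1}),\qquad \zeta_{j,t}=g_{j,t}-a_t,\qquad \zeta_{S,t}=g_{S,t}-a_t .
\]
Let $\KL_t=\sum_cp_{t+1}(c)\log(p_{t+1}(c)/p_t(c))$ and $\Delta_t^c=\|u^c_{t+1}-u^c_t\|^2/(4\eta)$. For a reference candidate $\star\in\C$, define
\[
v_t^c=u_t^c-u_t^\star\in\K,\qquad \mathrm{err}_t^c(v)=\ip{a_t}{v}-\Gamma_{A(c,\star),t}(v),\qquad e_t=\zeta_{S_\star,t}.
\]
For the analysis only, let $w_1=z_1$ and $w_{t+1}=\argmin_{w\in\Z}\{-\eta\ip{e_t}{w}+V(w,w_t)\}$.

\begin{lemma}\label{lem:det}
If Assumption~\ref{as:L} holds and $\eta\le1/(4L)$, then for all messages and every $\star\in\C$,
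\[
T\phi_T\le\frac{3R^2}{2\eta}+\frac{\log|\C|}{\lambda}+\sum_{t=1}^T\Big(\rho_t-\frac{\KL_t}{\lambda}\Big),
\]
where
\[
\rho_t=\sum_cp_{t+1}(c)\big[\mathrm{err}^c_t(v^c_{t+1})-\Delta^c_t\big]-\Delta_t^\star+\ip{e_t}{w_{t+1}-u^\star_{t+1}}-\frac{\|w_{t+1}-w_t\|^2}{2\eta}-\frac{\|z_{t+1}-z_t\|^2}{4\eta}.
\]
\end{lemma}

\begin{proof}
Fix $u\in\Z$. Let $h_t$ and $\ell_t$ be the values of $h(z)$ and $\ell$ at the solution chosen in iteration $t$. Take logarithms in \eqref{eq:p}, and subtract the average under $p_{t+1}$ from the value at $\star$. This gives
\[
\sum_cp_{t+1}(c)\ell_t(c)-\ell_t(\star)=\frac1\lambda\Big(\log\frac{p_{t+1}(\star)}{p_t(\star)}-\KL_t\Big).
\]
The array $\Gamma_{A(c,c'),t}(u^c_{t+1}-u^{c'}_{t+1})$ is antisymmetric, so it contributes zero to the average of $\ell_t$. Its contribution to $-\ell_t(\star)$ is $\sum_cp_{t+1}(c)\Gamma_{A(c,\star),t}(v^c_{t+1})$. Since $\sum_cp_{t+1}(c)v^c_{t+1}=z_{t+1}-u^\star_{t+1}$, we obtain
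\begin{equation}\label{eq:d1}
\ip{a_t+h_t}{z_{t+1}-u^\star_{t+1}}=\frac1\lambda\Big(\log\frac{p_{t+1}(\star)}{p_t(\star)}-\KL_t\Big)+\sum_cp_{t+1}(c)\big[\mathrm{err}^c_t(v^c_{t+1})-\Delta^c_t\big]+\Delta^\star_t.
\end{equation}
Recall the three-point identity
\begin{equation}\label{eq:three}
\ip{\nabla\psi(z')-\nabla\psi(z)}{z'-u}=V(u,z')+V(z',z)-V(u,z).
\end{equation}
Together with strong convexity and the optimality conditions for $u^\star_{t+1}$ and $w_{t+1}$, it yields
\begin{align*}
\ip{a_t+h_t+e_t}{u^\star_{t+1}-u}&\le\frac{V(u,u^\star_t)-V(u,u^\star_{t+1})}{\eta}-2\Delta^\star_t,\\
\ip{-e_t}{w_{t+1}-u}&\le\frac{V(u,w_t)-V(u,w_{t+1})}{\eta}-\frac{\|w_{t+1}-w_t\|^2}{2\eta}.
\end{align*}
Add these to \eqref{eq:d1} and sum over $t$. With $P=\sum_{t=1}^T\|z_{t+1}-z_t\|^2$,
\begin{equation}\label{eq:d2}
\sum_t\ip{a_t+h_t}{z_{t+1}-u}\le\frac{R^2}{\eta}+\frac{\log|\C|}{\lambda}+\frac{P}{4\eta}+\sum_t\Big(\rho_t-\frac{\KL_t}\lambda\Big).
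\end{equation}
By \eqref{eq:three} again,
\begin{equation}\label{eq:d3}
\sum_t\ip{h_t}{z_{t+1}-u}\ge\frac{\|z_{T+1}-u\|^2+P-R^2}{2\eta}.
\end{equation}
Next let $B_t=F(z_t)-F(z_{t-1})$. Then $B_1=0$ and $F(z_{t+1})-a_t=B_{t+1}-B_t$. Summation by parts, Assumption~\ref{as:L} and Young's inequality give
\begin{align}
\sum_t\ip{F(z_{t+1})-a_t}{z_{t+1}-u}&=\ip{B_{T+1}}{z_{T+1}-u}-\sum_t\ip{B_t}{z_{t+1}-z_t}\notag\\
&\le\frac L2\|z_{T+1}-u\|^2+LP.\label{eq:d4}
\end{align}
As $L\le1/(4\eta)$, \eqref{eq:d2}--\eqref{eq:d4} show that $\sum_t\ip{F(z_{t+1})}{z_{t+1}-u}$ is at most the claimed bound. For $u=[x;y]$, convexity-concavity shows that this sum is at least $T(f(\bar x_T,y)-f(x,\bar y_T))$. Maximize over $u$.
\end{proof}

The direction $v^c_{t+1}$ depends on the current messages, so we need a bound that is uniform over chords. The next lemma is a penalized variant, with non-sharp constants, of Talagrand's inequality \cite{tal} combined with the contraction principle \cite{lt}. We give a direct proof. Define the $1$-Lipschitz functions
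\[
\chi_1(x)=\mathrm{clip}(x;[-1/3,1]),\qquad \chi_2(x)=\tfrac12\min\{x^2,1\}.
\]
For all real $x$, $\ee^{\chi_1(x)}\le1+x+x^2$ and $\ee^{\chi_2(x)}\le1+x^2$. For $x<-1/3$, the first inequality follows from $\ee^{-1/3}<3/4$.

\begin{lemma}\label{lem:exp}
Let $\zeta_1,\dots,\zeta_r$ be independent centered random vectors with finite second moments. Assume one of the following:
\begin{enumerate}
\item[(i)] $\chi\in\{\chi_1,\chi_2\}$, and $\E\ip{\zeta_j}{v}^2\le\beta_j$ for all $v\in\K$ and all $j$;
\item[(ii)] $\chi(x)=x$, and $\max_{v\in\K}\ip{\zeta_j}{v}^2\le\beta_j$ almost surely for all $j$.
\end{enumerate}
Then, for every $v_0\in\K$ and $\theta>0$,
\[
\log\E\exp\max_{v\in\K}\Big\{\sum_j\chi(\ip{\zeta_j}{v})-\frac{\|v-v_0\|^2}{\theta}\Big\}\le\sum_j\beta_j+30\,\theta\,\E\Big\|\sum_j\zeta_j\Big\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_j$ be independent uniform signs. We show that for every continuous $b:\K\to\mathbb R$,
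\begin{equation}\label{eq:contr}
\log\E\exp\max_v\Big\{b(v)+\sum_j\chi(\ip{\zeta_j}{v})\Big\}\le\sum_j\beta_j+\E\max_v\Big\{b(v)+2\ee\sum_j\varepsilon_j\ip{\zeta_j}{v}\Big\}.
\end{equation}

First take $r=1$ and drop the index. Subtracting a constant, assume $\max b=b(\bar v)=0$. Let $Y_\pm=\max_v\{b(v)\pm\ip{\zeta}{v-\bar v}\}\ge0$, and let $E_0$ be the expectation on the right of \eqref{eq:contr}. Since $\E\,\varepsilon\ip\zeta{\bar v}=0$ and $b\ge2\ee b$,
\[
E_0\ge\E\max_v\{2\ee b(v)+2\ee\varepsilon\ip{\zeta}{v-\bar v}\}=\ee\,\E(Y_++Y_-)\ge0.
\]
Let $Q=\max_v\{b(v)+\chi(\ip\zeta v)\}$ and $U=\chi(\ip\zeta{\bar v})$. In case (ii) with $\beta>1$ we have $Q\le\sqrt\beta\le\beta$, and \eqref{eq:contr} follows. In all other cases, $U\le Q\le1$ and $\E\ee^U\le1+\beta$. The Lipschitz property gives $Q-U\le Y_++Y_-$. Hence
\[
\E\ee^Q\le\E\ee^U+\ee\,\E(Q-U)\le1+\beta+E_0\le\ee^{\beta+E_0}.
\]

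For $r>1$, condition on $\zeta_{<r}=(\zeta_1,\dots,\zeta_{r-1})$ and apply the case $r=1$. The left side of \eqref{eq:contr} is then at most $\beta_r+\log\E_{\zeta_{<r}}\exp(\E_{\zeta_r,\varepsilon_r}Q')$, where
\[
Q'=\max_v\Big\{b(v)+2\ee\varepsilon_r\ip{\zeta_r}{v}+\sum_{j<r}\chi(\ip{\zeta_j}{v})\Big\}.
\]
The functional $Y\mapsto\log\E\ee^Y$ is convex, so this is at most $\beta_r+\E_{\zeta_r,\varepsilon_r}\log\E_{\zeta_{<r}}\ee^{Q'}$. Induction, applied to $b+2\ee\varepsilon_r\ip{\zeta_r}{\cdot}$, proves \eqref{eq:contr}.

Now take $b(v)=-\|v-v_0\|^2/\theta$. Replacing $v$ by $v-v_0$ in the linear term does not change the last expectation in \eqref{eq:contr}. That expectation is thus at most $\ee^2\theta\,\E\|\sum_j\varepsilon_j\zeta_j\|_*^2$. For fixed signs, the sum is a difference of two subsums. By Jensen's inequality, each has $L^2$ norm at most that of $\sum_j\zeta_j$. Finally, $4\ee^2\le30$.
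\end{proof}

The weights $p_{t+1}$ also depend on the current messages. The terms $-\KL_t/\lambda$ in Lemma~\ref{lem:det} pay for this dependence. Let $\F_t$ be generated by everything that happens before the samples of iteration $t$ are drawn. Then $a_t,z_t,p_t,u_t^c$ and $w_t$ are $\F_t$-measurable.

\begin{lemma}\label{lem:dv}
Let $X_t(c)$ be $\F_{t+1}$-measurable, with $\E[\ee^{\lambda X_t(c)}\mid\F_t]\le\ee^{\lambda\kappa}$ for all $t,c$ and a constant $\kappa$. For $x>0$, with probability at least $1-\ee^{-x}$,
\[
\sum_{t=1}^T\Big(\sum_cp_{t+1}(c)X_t(c)-\frac{\KL_t}\lambda\Big)\le T\kappa+\frac x\lambda .
\]
\end{lemma}

\begin{proof}
Let $\Pi_t=\sum_cp_t(c)\ee^{\lambda X_t(c)}$. By Jensen's inequality (the Donsker--Varadhan bound), the $t$-th summand is at most $\lambda^{-1}\log\Pi_t$. Since $\E[\Pi_t\mid\F_t]\le\ee^{\lambda\kappa}$, we have $\E\prod_t\Pi_t\le\ee^{\lambda T\kappa}$. Apply Markov's inequality.
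\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The choice of $k$ gives $m\ge16J$, $k/m\le2/\gamma$ and $n\ge M/(2k)$. In particular, $n\lfloor m/J\rfloor\ge\gamma M/(8J)$. Put
\[
\nu_g^2=5\nu^2/n\le160\,\nu^2(\alpha+J/M).
\]
Fix a set $H$ of $k-q$ clean groups. Given $\F_t$, the vectors $(\zeta_{j,t})_{j\in H}$ are independent and centered. For $v\in\K$, $j\in H$, and $S\subseteq H$ with $|S|\ge\lfloor m/J\rfloor$, they satisfy
\begin{equation}\label{eq:mom}
\E[\ip{\zeta_{j,t}}{v}^2\mid\F_t]\le\nu_g^2,\qquad \E[\|\zeta_{S,t}\|_*^2\mid\F_t]\le9s^2 .
\end{equation}
Choose $J$ reference candidates $\star$ with $H_\star=H$ and pairwise disjoint sets $S_\star$.

\emph{Step 1: all medians are accurate.} Let
\[
W_t=\max_{v\in\K}\Big\{\sum_{j\in H}\chi_2\Big(\frac{\ip{\zeta_{j,t}}{v}}{\tau}\Big)-\frac{m\|v\|^2}{32R^2}\Big\}.
\]
Taking $v=0$ shows that $W_t\ge0$. By Lemma~\ref{lem:exp}, \eqref{eq:mom} and the choice of $\tau$,
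\[
\log\E[\ee^{W_t}\mid\F_t]\le\frac{k\nu_g^2}{\tau^2}+\frac{8640\,k^2R^2s^2}{m\tau^2}\le\frac{m}{16T}.
\]
Thus $\sum_tW_t<m/8$ with probability at least $1-\ee^{-m/16}\ge1-\ee^{-J}$. Call this event $\mathcal E$.

The penalty in $W_t$ is at most $m/8$. So on $\mathcal E$, for every $t$ and $v\in\K$, fewer than $m/2$ groups in $H$ have $|\ip{\zeta_{j,t}}v|>\tau$. More than $k-q-m/2=k/2$ groups then report a value within $\tau$ of $\ip{a_t}{v}$. Therefore $|\mathrm{med}_t(v)-\ip{a_t}v|\le\tau$.

\emph{Step 2: the tournament error.} Fix one reference candidate $\star$. The quantity $\mathrm{err}_t^c(v)$ is the average, over $j\in A(c,\star)\subseteq H$, of $-\ip{\zeta_{j,t}}v$ clipped to $[o-2\tau,o+2\tau]$, where $o=\ip{a_t}v-\mathrm{med}_t(v)$. Clipping is nondecreasing in $o$, and $o\le\tau$ on $\mathcal E$. Since $\lambda=m/(3\tau)$, on $\mathcal E$ we have
\[
\mathrm{err}^c_t(v)\le\overline{\mathrm{err}}^{\,c}_t(v):=\frac1\lambda\sum_{j\in A(c,\star)}\chi_1\Big(-\frac{\ip{\zeta_{j,t}}v}{3\tau}\Big).
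\]
Define, on the whole probability space,
\[
X_t(c)=\max_{v\in\K}\Big\{\overline{\mathrm{err}}^{\,c}_t(v)-\frac{\|v-v_t^c\|^2}{12\eta}\Big\}.
\]
The inequality $a^2/4+b^2/8\ge(a+b)^2/12$ gives $\Delta_t^c+\Delta_t^\star/2\ge\|v^c_{t+1}-v_t^c\|^2/(12\eta)$. Young's inequality gives
\[
\ip{e_t}{u^\star_t-u^\star_{t+1}}-\frac{\Delta^\star_t}2\le2\eta\|e_t\|_*^2,\qquad
\ip{e_t}{w_{t+1}-w_t}-\frac{\|w_{t+1}-w_t\|^2}{2\eta}\le\frac\eta2\|e_t\|_*^2 .
\]
Consequently, on $\mathcal E$,
\begin{equation}\label{eq:rho}
\rho_t\le\sum_cp_{t+1}(c)X_t(c)+\ip{e_t}{w_t-u_t^\star}+\tfrac52\eta\|e_t\|_*^2 .
\end{equation}
Apply Lemma~\ref{lem:exp} conditionally on $\F_t$, with $v_0=v_t^c$ and $\theta=12\eta/\lambda$. The vectors $-\zeta_{j,t}/(3\tau)$ sum to $-\lambda\zeta_{A(c,\star),t}$, so
\[
\log\E[\ee^{\lambda X_t(c)}\mid\F_t]\le\lambda\Big(\frac{\nu_g^2}{3\tau}+3240\,\eta s^2\Big).
\]
Use Lemma~\ref{lem:dv} with $x=2J$ and a union bound. With probability at least $1-J\ee^{-2J}\ge1-\ee^{-J}$, all $J$ reference candidates satisfy
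\begin{equation}\label{eq:tour}
\sum_t\Big(\sum_cp_{t+1}(c)X_t(c)-\frac{\KL_t}\lambda\Big)\le\frac{T\nu_g^2}{3\tau}+3240\,\eta Ts^2+\frac{2J}\lambda .
\end{equation}

\emph{Step 3: one reference candidate has small noise.} For each reference candidate and $0\le t\le T$, set
\[
Y_t^\star=\frac1{4R^2}\Big(\sum_{i\le t}\ip{e_i}{w_i-u_i^\star}\Big)^2+\sum_{i\le t}\|e_i\|_*^2+18s^2(T-t).
\]
By \eqref{eq:mom}, $\E[Y_t^\star\mid\F_t]\le Y^\star_{t-1}$. The sets $S_\star$ are disjoint, so the $J$ variables $Y_t^\star$ are independent given $\F_t$. Their product is thus a nonnegative supermartingale, and $\E\prod_\star Y_T^\star\le(18s^2T)^J$. With probability at least $1-\ee^{-J}$, some reference candidate has $Y_T^\star\le18\ee s^2T\le49s^2T$. For that candidate,
\begin{equation}\label{eq:own}
\sum_t\Big(\ip{e_t}{w_t-u^\star_t}+\tfrac52\eta\|e_t\|_*^2\Big)\le14Rs\sqrt T+123\,\eta Ts^2 .
\end{equation}

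\emph{Step 4: conclusion.} The three events hold together with probability at least $1-3\ee^{-J}\ge1-\delta$. Apply Lemma~\ref{lem:det} to the candidate from Step 3, and insert \eqref{eq:rho}--\eqref{eq:own}. The parameters satisfy
\[
\frac{3R^2}{2\eta}\le6LR^2+\tfrac32Rs\sqrt T,\qquad \eta Ts^2\le Rs\sqrt T,\qquad
\frac{\log|\C|+2J}{\lambda}\le\frac{6k\tau}{m},\qquad\frac{T\nu_g^2}{3\tau}\le\tau .
\]
Hence $T\phi_T\le6LR^2+CRs\sqrt T+7k\tau/m$. Since $k\tau/m\le16\gamma^{-2}\sqrt T(\nu_g+100Rs)$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:euc}}]
Take $\psi=\frac12\|\cdot\|_2^2$, $R=\sqrt2D$, $s_r=\sigma/\sqrt r$ and $\delta=1/T$. The stated $\nu$ satisfies Assumption~\ref{as:N} by Minkowski's inequality, and $\nu\le\sqrt2\sigma D$ by Cauchy--Schwarz. Also $\gamma M\ge84\log(4T)\ge16J$. Theorem~\ref{thm:main} now gives \eqref{eq:new}. The conventions for $L$ and $\sigma$ in \cite{adibi} differ from ours by factors of at most $2$.
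\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bdd}}]
Fix a set $H$ of $M-q$ normal agents, and let $\star=(H,H)$. For $j\in H$ we have $|\ip{\zeta_{j,t}}v|\le3\nu$ on $\K$. The second bound in \eqref{eq:mom} holds for $S\subseteq H$ with $|S|\ge m$, since $m\ge\gamma M$.

Without truncation, $\mathrm{err}^c_t(v)=\ip{e_t-\zeta_{A(c,\star),t}}{v}-\ip{e_t}{v}$. Averaging $\ip{e_t}{v^c_{t+1}}$ under $p_{t+1}$ gives $\ip{e_t}{z_{t+1}-u^\star_{t+1}}$. We combine the penalties as in Step 2, pairing $\Delta^c_t$ with $\Delta^\star_t$ and the movement of $w$ with that of $z$. This gives $\rho_t\le\sum_cp_{t+1}(c)X_t(c)+X_t'$, where now
\[
X_t(c)=\max_{v\in\K}\Big\{\ip{e_t-\zeta_{A(c,\star),t}}{v}-\frac{\|v-v_t^c\|^2}{12\eta}\Big\},\qquad
X'_t=\max_{v\in\K}\Big\{\ip{e_t}{v}-\frac{\|v-(w_t-z_t)\|^2}{12\eta}\Big\}.
\]

The vector $e_t-\zeta_{A(c,\star),t}$ has conditional second moment at most $36s^2$ in the dual norm. It is a linear combination of $(\zeta_{j,t})_{j\in H}$ whose squared coefficients sum to
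\[
\frac1m-\frac1{M-q}=\frac{q}{m(M-q)}\le\frac{2\alpha}{\gamma M}.
\]
By Lemma~\ref{lem:exp}(ii), Lemma~\ref{lem:dv} applies with $\kappa=18\lambda\nu^2\alpha/(\gamma M)+C\eta s^2$. Also $\log|\C|=\log\binom Mq\le\alpha M\log(\ee/\alpha)$. Taking $x=J$ and inserting $\lambda$, we find that with probability at least $1-\ee^{-J}$,
\[
\frac{\log|\C|}\lambda+\sum_t\Big(\sum_cp_{t+1}(c)X_t(c)-\frac{\KL_t}\lambda\Big)\le\frac{19\nu\sqrt T}{\gamma}\Big(\alpha^2\log\frac\ee\alpha+\frac{\alpha J}M\Big)^{1/2}+C\eta Ts^2 .
\]

For any $\lambda'>0$, Lemma~\ref{lem:exp}(ii) also gives $\log\E[\ee^{\lambda'X'_t}\mid\F_t]\le18(\lambda'\nu)^2/M+C\lambda'\eta s^2$. Take $\lambda'=\sqrt{MJ/T}/\nu$. By Markov's inequality, with probability at least $1-\ee^{-J}$,
\[
\sum_tX'_t\le19\nu\sqrt{JT/M}+C\eta Ts^2 .
\]
Insert both bounds into Lemma~\ref{lem:det}, and use the bounds involving $\eta$ from Step 4.
\end{proof}

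\begin{proof}[\textbf{Proof of Theorem \ref{thm:lb}}]
We use the standard two-point contamination argument \cite{cgr,yin}. Write $b=[b_x;b_y]$ and take the sample function $\xi(\ip{b_x}x-\ip{b_y}y)$, so that $G(z;\xi)=\xi b$. The scalar $\xi$ has one of two laws $P_\pm$, with means $\pm\kappa$. The corresponding gaps of a point $z$ are $\max_{u\in\Z}\ip{\pm\kappa b}{z-u}$. They sum to $\kappa\omega$.

Let $\mathbf P_\pm=P_\pm^{\otimes2T}$, and suppose their total variation distance is at most $\epsilon=\alpha/4$. The measure $(1-\epsilon)\max\{\mathbf P_+,\mathbf P_-\}$ has mass at most $1$, so some probability measure $\mathbf P$ dominates it. Thus $\mathbf P=(1-\epsilon)\mathbf P_\pm+\epsilon\mathbf Q_\pm$ for probability measures $\mathbf Q_\pm$.

Make each agent Byzantine independently with probability $\epsilon$. A Byzantine agent follows the protocol on a false sample sequence drawn from $\mathbf Q_\pm$. The output then has the same law under both signs. Under one of them, its gap is at least $\kappa\omega/2$ with probability at least $1/2$. By Markov's inequality, $|\mathcal B|>\alpha M$ has probability at most $1/4$. Hence for some fixed $\mathcal B$ of size at most $\alpha M$, the gap is at least $\kappa\omega/2$ with probability at least $1/4$.

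For the first claim, put $\pi=\alpha/(8T)$. Under $P_\pm$, let $\xi=\pm\pi^{-1/2}$ with probability $\pi$, and $\xi=0$ otherwise. The variance is at most $1$, $\kappa=\sqrt\pi$, and the total variation distance is at most $2T\pi=\epsilon$.

For the second claim, let $\xi\in\{-1/2,1/2\}$ and $\kappa=\alpha/(16\sqrt T)$. The relative entropy between $P_+$ and $P_-$ is $2\kappa\log\frac{1+2\kappa}{1-2\kappa}\le16\kappa^2$. By Pinsker's inequality, the total variation distance is at most $4\kappa\sqrt T=\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sc}}]
Let $D_i=2^{-i}D$. Suppose that at the start of stage $i\in\{0,\dots,I-1\}$, both blocks of the current point are within $D_i$ of those of $z^*$. This holds for $i=0$. Intersect $\mathcal X$ and $\mathcal Y$ with the balls of radius $D_i$ about these blocks. Run \texttt{RTE} on the resulting domain from the current point, with $R=\sqrt2D_i$, $\nu=\sqrt{8\Lambda}\,D_i$ and failure probability $\delta/I$.

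This domain contains $z^*$, so the gap of the output $\bar z$ is at least $f(\bar x,y^*)-f(x^*,\bar y)\ge\frac\mu2\|\bar z-z^*\|^2$. By Theorem~\ref{thm:main}, the gap is at most $\mu D_i^2/8$ after $O\big(L/\mu+(\sigma^2J'/M+\Lambda\alpha)/(\mu D_i)^2\big)$ iterations. Then $\|\bar z-z^*\|\le D_{i+1}$. Sum the iteration counts and failure probabilities over the stages.
\end{proof}

\section{Examples}\label{sec:ex}
The table compares three possible coefficients for the Byzantine term: the total-variance coefficient $\sigma D$, the top-eigenvalue coefficient $D\sqrt\Lambda$, and $\nu$. Entries are worst-case orders within each noise model.

\begin{center}
\begin{tabular}{llccc}
\hline
$\mathcal X,\mathcal Y\subset\mathbb R^d$ & Noise model & $\sigma D$ & $D\sqrt\Lambda$ & $\nu$\\
\hline
Euclidean unit balls & covariance at most the identity & $\sqrt d$ & $1$ & $1$\\
Probability simplices & each coordinate has variance at most $1$ & $\sqrt d$ & $\sqrt d$ & $1$\\
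\hline
\end{tabular}
\end{center}

The second row covers matrix games under the noise model of \cite{adibi}. Every chord has $\ell_1$ norm at most $4$, so $\nu\le4$ however the coordinates are correlated. The Byzantine term falls from $\tilde O(\sqrt{\alpha d})$ in \eqref{eq:old} to the optimal $\Theta(\sqrt{\alpha/T})$.

On simplices one can also use the $\ell_1$ norm and the regularized entropy of \cite{nem04}, for which $R^2=O(\log d)$. If $\E\|N\|_\infty^2\le1$, Nemirovski's inequality \cite{dvvw} gives $s_r^2=O(\log d/r)$. For $\alpha\le1/3$ and $M\ge48J$, Theorem~\ref{thm:main} becomes
\[
\phi_T=O\Big(\frac{L\log d}{T}+\log d\,\sqrt{\frac{J}{MT}}+\sqrt{\frac\alpha T}\Big).
\]
Even the logarithms due to the entropy are absent from the Byzantine term.

\section{Conclusion}
Under second-moment assumptions, and for $\alpha$ bounded away from $1/2$, Byzantine agents cost $\Theta(\nu\sqrt{\alpha/T})$ in smooth convex-concave learning on every compact convex domain. This is the cost of robustly estimating the gradient along a single chord. We leave open which domains admit a polynomial-time method with this guarantee, and whether the factor $\sqrt{\log(\ee/\alpha)}$ in Theorem~\ref{thm:bdd} is necessary.

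\end{document}
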